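# The Size of the Discontinuities of a Null Space Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Byrd and Schnabel showed that a basis for the null space of a full rank matrix cannot, in general, be a continuous function of the matrix. This paper determines how large the discontinuities must be when the dimension $k\ge2$ of the null space is fixed and the number $t$ of constraints grows. For every $\epsilon>0$ and all sufficiently large $t$, any function that selects $s$ orthonormal null vectors has two limiting values at one matrix whose first columns are opposite to within $\epsilon$. For a full basis, the limiting values at one matrix approximate an entire coset of a maximal torus of $SO(k)$. We also construct bases whose limiting values at each matrix lie in a number of such cosets that is bounded independently of $t$. Hence, for $t$ large in terms of $k$ and $\delta$, the unavoidable number of limiting values at mutual distance at least $\delta$ has exact order $\delta^{-d}$, where $d=\lfloor k/2\rfloor-\lfloor (k-s)/2\rfloor$. The lower bounds follow from a Borsuk–Ulam theorem for the rotation groups, which we derive from the Sullivan conjecture. The proof gives no explicit threshold for $t$.

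## 1. Introduction.

Reduced Hessian methods for constrained optimization represent the null space of $A^T$, where $A$ is the $n\times t$ matrix of constraint gradients, by a basis $z(A)$. Coleman and Sorensen (1984) observed that standard ways of computing this basis are discontinuous. Byrd and Schnabel (1986) showed that, outside a list of exceptional cases, every way is discontinuous, and they located some of the discontinuities.

Their results do not say how far the basis jumps. The sign choices in a Householder factorization can produce large jumps, and one might hope that a better rule would produce small ones. This leads to the following question.

> **Question 1:** Fix the number $k=n-t\ge2$ of degrees of freedom. Can $s$ orthonormal null vectors be chosen so that, uniformly in $t$, (a) the jumps stay bounded away from a reversal of direction, or (b) the number of limiting values at each matrix stays bounded?

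We show that the answer to (a) is always "no", and that the answer to (b) is "yes" exactly when $k$ is odd and $s=1$. In the remaining cases we find the exact order of the unavoidable number of distinguishable limiting values. For example, if $k=s=2$ and $t$ is large, there is a matrix at which the limiting values come close to every orthonormal basis of the null space with one orientation.

Quantitative forms of topological nonexistence theorems go back to Dubins and Schwarz (1981); see Adams, Frick, Harrison, Sadovek and Superdock (2025) for recent work. The results closest to ours concern objects that depend only on a subspace. Burago, Ivanov and Tabachnikov (2010, Theorem 7) show that a continuous family of convex sets over a large oriented Grassmannian has a member that is nearly invariant under a maximal torus. They also use group actions on contractible spaces, in an idea going back to Floyd, to construct families with no nearly round member. Dol'nikov and Karasev (2011, Lemma 1) use the Borsuk–Ulam theorem for $p$-groups on highly connected spaces (see Bartsch (1992)) for related purposes.

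Those methods would give our lower bound if $z(A)$ depended only on the null space. A QR factorization, however, depends on $A$ itself, and this changes the topology. The columns of $A$ make the bundle of null spaces stably trivial, so its Stiefel–Whitney and Pontryagin classes vanish. The highly connected manifold of frames is replaced by $SO(n)$, which is not even simply connected. Our main step is to show that $SO(n)$ has the Borsuk–Ulam property nevertheless. We have not found this statement in the literature.

Section 2 proves the lower bound and gives the matching construction. Section 3 draws consequences for algorithms. In particular, the number of branches needed to compute one nonzero null vector is unbounded in $t$, even for $k=2$.

## 2. The limiting values of a null space basis.

Let $k=n-t\ge2$ and $1\le s\le k$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm, and we consider functions with the following properties.

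**Properties of an orthonormal partial basis function.**

1. $z(A)\in\mathbb R^{n\times s}$ is defined for every $A\in\mathbb R^{n\times t}$ of rank $t$.
2. $z(A)^Tz(A)=I$.
3. $A^Tz(A)=0$.

No regularity of $z$ is assumed. Property 2 fixes the scale, and can be obtained from any full rank choice by Gram–Schmidt orthogonalization. The set of *limiting values* of $z$ at a full rank matrix $A$ is

$$C(A)=\{Y:\ z(A_i)\to Y\text{ for some sequence }A_i\to A\}.$$

This set is compact and contains $z(A)$. Its members satisfy $Y^TY=I$ and $A^TY=0$, and the graph of $C$ is closed over the full rank matrices. The function $z$ is continuous at $A$ exactly when $C(A)$ is a single point.

We use three published results from topology. For a space $S$, let $\hat S$ denote its Bousfield–Kan $p$-completion. For a space $Y$ with an action of a group $P$, let $Y^{hP}$ denote the space of homotopy fixed points.

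**Theorem 2.1.**

(a) (McGibbon (1996), building on Miller (1984).) *If $X$ is a connected infinite loop space with torsion fundamental group and $S$ is a simply connected finite complex, then the space of based maps from $X$ to $\hat S$ is weakly contractible.*

(b) (The generalized Sullivan conjecture; Carlsson (1991), Lannes (1992).) *If $P$ is a finite $p$-group and $S$ is a finite $P$-complex, then $\hat S^{hP}$ is weakly equivalent to the $p$-completion of the fixed point set $S^P$. In particular, it is empty if $S^P$ is empty.*

(c) (Oliver (1976).) *Every connected nonabelian compact Lie group acts smoothly, without a fixed point, on some closed disk.*

McGibbon states (a) for the profinite completion of $S$, of which $\hat S$ is a factor.

Embed $SO(k)\subset SO(k+1)\subset\cdots$ as upper left blocks, and let $g\in SO(k)$ act on $SO(n)$ by $g\cdot Q=Qg^{-1}$. This action changes only the first $k$ columns of $Q$.

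**Theorem 2.2.** *Let $P\subset SO(k)$ be a finite $p$-group and let $W$ be a finite dimensional orthogonal representation of $P$. There is an $n_0$ such that, for all $n\ge n_0$, every continuous $P$-equivariant map $f:SO(n)\to W$ takes a value fixed by $P$.*

**Proof.** After projecting onto the orthogonal complement of $W^P$, we may assume that $W^P=0$, and we must show that $f$ has a zero. We may assume $W\ne0$. Replacing $f$ by $(f,f,f)$, we may also assume $\dim W\ge3$. The unit sphere $S$ of $W$ is then a simply connected finite $P$-complex with $S^P=\emptyset$.

Suppose the theorem is false. By normalizing and restricting, we obtain an equivariant map $f_n:SO(n)\to S$ for every $n\ge k$. These maps need not be compatible. We first produce a single equivariant map from $SO=\bigcup_n SO(n)$ to $\hat S$.

Work with singular simplicial sets, and let $X_n$ be that of $SO(n)$. By Bousfield and Kan (1972, Chapter I), $\hat S$ is the limit of a tower of Kan fibrations

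$$\cdots\to S_{j+1}\to S_j\to\cdots\to S_0$$

between Kan complexes, with compatible maps $S\to S_j$. The construction is functorial, so all these maps are $P$-equivariant. Each $S_j$ is a finite homotopy limit of products of Eilenberg–Mac Lane spaces whose homotopy groups are finite in each degree. Therefore $S_j$ has finitely many components, and each of its homotopy groups is finite.

Let $\Gamma_n$ be the space of equivariant maps $X_n\to S_n$. It is nonempty because of $f_n$. The action on $X_n$ is free, so $\Gamma_n$ is the space of sections of a fibration over $X_n/P$ with fiber $S_n$. The base has the homotopy type of the closed manifold $SO(n)/P$. By obstruction theory, $\pi_0\Gamma_n$ is finite.

The map $\Gamma_{n+1}\to\Gamma_n$, given by restriction and projection, is a Kan fibration. This holds because $X_n\subset X_{n+1}$ is an inclusion of free $P$-simplicial sets and $S_{n+1}\to S_n$ is a fibration of Kan complexes. An inverse limit of nonempty finite sets is nonempty, so we can choose compatible components of the $\Gamma_n$. Lifting one step at a time, we can then choose compatible points in these components. Together these points define an equivariant map

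$$X=\bigcup_nX_n\longrightarrow\hat S.$$

This map is a fixed point for the conjugation action of $P$ on the unbased mapping space $\operatorname{Map}(X,\hat S)$. Hence $\operatorname{Map}(X,\hat S)^{hP}\ne\emptyset$.

By Bott periodicity $SO$ is an infinite loop space. It is connected and its fundamental group is $\mathbb Z/2$. By Theorem 2.1(a), the inclusion of the constant maps

$$\hat S\longrightarrow\operatorname{Map}(X,\hat S)$$

is a weak equivalence. It is also equivariant, so it induces a weak equivalence of homotopy fixed point spaces. Thus $\hat S^{hP}\neq\emptyset$, which contradicts Theorem 2.1(b). ∎

We now return to null spaces. Put $r=\lfloor k/2\rfloor$. Let $T\subset SO(k)$ be the maximal torus of matrices that rotate the coordinate planes $(1,2),\dots,(2r-1,2r)$ independently. If $k$ is even, let $G=T$. If $k$ is odd, let $G=T\cup TJ$, where the diagonal matrix $J$ has $-1$ in positions $2$ and $k$, and $1$ elsewhere. Since $J^2=I$ and $J$ normalizes $T$, the set $G$ is a group.

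The next theorem says that the limiting values at some matrix nearly contain an orbit of $G$. Like Theorem 2.2 of Byrd and Schnabel, it also locates that matrix.

**Theorem 2.3.** *For every $k\ge2$ and $\epsilon>0$ there is a $t_0$ with the following property. Let $t\ge t_0$ and $n=t+k$, let $z$ satisfy Properties 1–3, and let $\bar A\in\mathbb R^{n\times t}$ have singular values $\sigma_1\ge\dots\ge\sigma_t>0$. Then there are a matrix $A$ with*

$$A^TA=\bar A^T\bar A,\qquad \|A-\bar A\|_2\le2\sigma_{t-t_0+1},$$

*an orthonormal basis $Z\in\mathbb R^{n\times k}$ of the null space of $A^T$, and a matrix $X\in\mathbb R^{k\times s}$ with $X^TX=I$, such that*

$$\operatorname{dist}\big(ZgX,\ C(A)\big)\le\epsilon\qquad\text{for all }g\in G.\tag{2.1}$$

**Proof.** Let $P$ consist of the elements of $T$ whose order divides $2^j$, together with their products with $J$ if $k$ is odd. This is a finite $2$-group. Take $j$ so large that every element of $G$ is within $\epsilon/2$ of an element of $P$.

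Let $F=\{X\in\mathbb R^{k\times s}:X^TX=I\}$. Choose a finite $P$-invariant set $\Omega\subset F$ such that every point of $F$ is within $\epsilon/2$ of $\Omega$. Choose $t_0\ge1$ so that Theorem 2.2 holds on $SO(k+t_0)$ for the permutation representation $\mathbb R^\Omega$. There are only $k$ values of $s$, so $t_0$ may be taken to depend only on $k$ and $\epsilon$.

Write the singular value decomposition of $\bar A$ as $[U_1\ U_2]\Sigma V^T$, where $U_2$ has $t_0$ columns. Let $H\in\mathbb R^{n\times(k+t_0)}$ be an orthonormal basis of the orthogonal complement of the columns of $U_1$. For $Q=[Q_1\ Q_2]\in SO(k+t_0)$, where $Q_1$ has $k$ columns, define

$$Z(Q)=HQ_1,\qquad A(Q)=[U_1\ \ HQ_2]\,\Sigma V^T.$$

Then $Z(Q)$ is an orthonormal basis of the null space of $A(Q)^T$, and $A(Q)^TA(Q)=\bar A^T\bar A$. Since $A(Q)-\bar A=[0\ \ HQ_2-U_2]\Sigma V^T$, the bound on $\|A(Q)-\bar A\|_2$ holds as well. For $g\in P$ we have

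$$A(g\cdot Q)=A(Q),\qquad Z(g\cdot Q)=Z(Q)g^{-1}.\tag{2.2}$$

For $\omega\in\Omega$, let

$$E_\omega=\{Q:\ \operatorname{dist}\big(Z(Q)\omega,\ C(A(Q))\big)\le\epsilon/2\}.$$

These sets are closed, because $C$ has a closed graph and uniformly bounded values. They cover $SO(k+t_0)$, because $z(A(Q))\in Z(Q)F$. By (2.2), $g\cdot E_\omega=E_{g\omega}$.

Define $f_\omega(Q)=\min\{1,\operatorname{dist}(Q,E_\omega)\}$, with the value $1$ if $E_\omega$ is empty. Then $f=(f_\omega)_{\omega\in\Omega}$ is a continuous equivariant map into $\mathbb R^\Omega$. By Theorem 2.2 there is a $Q$ such that

$$f_{g\omega}(Q)=f_\omega(Q)\qquad\text{for all }g\in P,\ \omega\in\Omega.$$

Choose $X\in\Omega$ with $Q\in E_X$. Then $f_{gX}(Q)=0$, and so $Q\in E_{gX}$, for all $g\in P$. With $A=A(Q)$ and $Z=Z(Q)$, this is (2.1) for $g\in P$, with $\epsilon/2$ in place of $\epsilon$. Finally $\|ZgX-Zg'X\|\le\|g-g'\|$, so (2.1) holds for all $g\in G$. ∎

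Theorem 2.3 answers Question 1(a). For every $x\in\mathbb R^k$ there is a $g\in G$ with $gx=-x$. For even $k$ take $g=-I$. For odd $k$, first apply $J$, which negates the last coordinate, and then rotate each planar component into place. Applying this to the first column of $X$ gives $Y,Y'\in C(A)$ whose first columns satisfy

$$\|y+y'\|\le2\epsilon.$$

If $k$ is even, we can even arrange $\|Y+Y'\|\le2\epsilon$. In either case $\|Y-Y'\|_2\ge2-2\epsilon$, while no jump can exceed $2$.

If $s=k$, then $X$ is orthogonal and $ZTX=(ZX)(X^TTX)$ is a coset of a maximal torus. Thus every prescribed list of $r$ rotation angles occurs approximately as a jump at the same matrix $A$. The matrix can be perfectly conditioned, since we may take $\bar A^T\bar A=I$.

The proof used only that $C$ has a closed graph and nonempty values consisting of orthonormal partial bases. The theorem therefore remains true if the sequences defining $C(A)$ are restricted to any dense set, such as the rational matrices.

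We next show that no group of larger dimension could take the place of $G$.

**Theorem 2.4.** *For every $k\ge2$ there is an $N$ with the following property. For every $t\ge1$ there is a function $z$ satisfying Properties 1–3 with $s=k$ such that, for every full rank $A$,*

$$C(A)\subset Z_1T\cup\dots\cup Z_NT,\tag{2.3}$$

*where $Z_1,\dots,Z_N$ are orthonormal bases of the null space of $A^T$. Moreover, $z(A)$ depends only on that null space.*

**Proof.** We first prove a claim about an arbitrary compact Lie group $K$.

*There is a finite list $K_1,\dots,K_m$ of closed subgroups of $K$, each with abelian identity component, with this property: for every principal $K$-bundle $E$ over a manifold $B$, there is an open cover $B_1,\dots,B_m$ of $B$ such that $E$ has a principal $K_a$-subbundle over $B_a$.*

The list may contain repetitions, and some $B_a$ may be empty. We use induction on $\dim K$. If the identity component $K^0$ is abelian, the list consisting of $K$ alone will do. Otherwise let $D$ be a disk on which $K^0$ acts without a fixed point, as in Theorem 2.1(c), and put

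$$Y=\{\phi:K\to D\ \mid\ \phi(hg)=h\phi(g)\text{ for all }h\in K^0,\ g\in K\}.$$

The group $K$ acts on $Y$ by right translation of the argument. As a space, $Y$ is a product of $[K:K^0]$ copies of $D$, so it is compact and contractible. If $K^0$ fixed $\phi$, it would fix $\phi(1)\in D$. Hence every stabilizer has smaller dimension than $K$.

By the slice theorem (Bredon (1972), Chapter II), $Y$ is covered by finitely many invariant open sets $O_b$, each with an equivariant map onto an orbit $K/L_b$ of $Y$. These choices depend only on $K$.

Since $Y$ is contractible, the bundle $E\times_KY$ has a section. Equivalently, there is an equivariant map $E\to Y$. The preimage of $O_b$ is the part of $E$ over an open subset of $B$, and these subsets cover $B$. In this preimage, the points sent to the identity coset of $K/L_b$ form a principal $L_b$-subbundle. Applying the induction hypothesis to each $L_b$ and concatenating the lists proves the claim.

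Now take $K=O(k)$. Let $B$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb R^n$, and let $E$ be the bundle of their orthonormal bases. The list $K_1,\dots,K_m$ does not depend on $n$. Every torus in $O(k)$ is conjugate to a subgroup of $T$. After translating each subbundle on the right by a fixed matrix, we may therefore assume $K_a^0\subset T$.

Shrink the open cover to a closed cover. Let $E'\subset E$ be the union of the subbundles restricted to these closed sets. Then $E'$ is compact and projects onto $B$. Each of its fibers is covered by at most

$$N=\sum_a[K_a:K_a^0]$$

sets of the form $Z_iT$.

Choose one element in each fiber of $E'$, and let $z(A)$ be the element chosen over the null space of $A^T$. The null space varies continuously with $A$, and $E'$ is closed. Hence $C(A)$ lies in a fiber of $E'$, which gives (2.3). ∎

To compare the two theorems, let $\nu(z,\delta)$ be the largest number of limiting values of $z$, at any one matrix, whose mutual distances are at least $\delta$. Let $\nu_{k,s}(t,\delta)$ be the minimum of $\nu(z,\delta)$ over all $z$ satisfying Properties 1–3. Put

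$$d=\lfloor k/2\rfloor-\lfloor(k-s)/2\rfloor=\begin{cases}\lceil s/2\rceil,&k\text{ even},\\ \lfloor s/2\rfloor,&k\text{ odd}.\end{cases}$$

**Theorem 2.5.** *Let $k\ge2$, $1\le s\le k$ and $\delta>0$, and let $N$ be as in Theorem 2.4. Then*

$$\left(\frac{3}{2\delta\sqrt r}\right)^{d}\ \le\ \nu_{k,s}(t,\delta)\ \le\ N\left(1+\frac{2\pi\sqrt{2d}}{\delta}\right)^{d}.$$

*The upper bound holds for all $t$, and is attained by a function $z$ that does not depend on $\delta$. The lower bound holds for all $t$ that are sufficiently large in terms of $k$ and $\delta$.*

**Proof.** For the upper bound, let $X_0$ consist of the last $s$ columns of $I_k$, and use $z(A)X_0$ with $z$ from Theorem 2.4. By compactness, its limiting values at $A$ lie in $\bigcup_iZ_iTX_0$.

Exactly $d$ of the $r$ rotation angles affect $X_0$. If $d=0$, each set $Z_iTX_0$ is a point. Otherwise it is the image of $[0,2\pi]^d$ under a map with Lipschitz constant $\sqrt2$. Divide this cube into $(1+\lfloor2\pi\sqrt{2d}/\delta\rfloor)^d$ equal subcubes. The image of each subcube has diameter less than $\delta$, and the upper bound follows.

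For the lower bound, put $q=\lfloor3/(\delta\sqrt r)\rfloor$. If $d=0$ or $q\le1$, the claimed bound is at most $1$. So assume $d\ge1$ and $q\ge2$, and apply Theorem 2.3 with $\epsilon=\delta/6$.

Let $X_j$ be the block formed by rows $2j-1$ and $2j$ of $X$, for $1\le j\le r$. Every row of $X$ has norm at most $1$, and $\|X\|^2=s$. The $d-1$ blocks of largest norm, together with the last row if $k$ is odd, contain at most $s-1$ rows. The squared norms of the remaining blocks therefore sum to at least $1$. It follows that at least $d$ blocks satisfy $\|X_j\|\ge1/\sqrt r$.

Rotate $d$ such blocks independently through multiples of $2\pi/q$. This gives $q^d$ matrices $ZgX$ with $g\in T$, and their mutual distances are at least

$$\frac{2\sin(\pi/q)}{\sqrt r}\ \ge\ \frac4{q\sqrt r}\ \ge\ \frac{4\delta}3.$$

By (2.1), each is within $\delta/6$ of a limiting value at $A$. These $q^d$ limiting values have mutual distances at least $\delta$. Since $q\ge3/(2\delta\sqrt r)$, the proof is complete. ∎

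The exponent $d$ vanishes exactly when $k$ is odd and $s=1$, which answers Question 1(b). In that case a unit null vector can be chosen with at most $N$ limiting values at every matrix, however many constraints there are. For large $t$, two of its limiting values at some matrix must still be nearly opposite.

The requirement that $t$ be large cannot be dropped. Given $A$, select $t$ rows whose determinant has largest absolute value, form the corresponding variable reduction basis, and orthonormalize it. This function has at most $\binom nt$ limiting values at any matrix. So for $d\ge1$, Theorem 2.3 is false with $\epsilon=0$, and its threshold $t_0$ must tend to infinity as $\epsilon\to0$. Our proof gives no upper estimate for $t_0$, because Theorem 2.2 is obtained by compactness.

## 3. Consequences for algorithms that compute a null space basis.

Consider first a reduced Hessian method that keeps a matrix $M$ in the coordinates of $z(A)$, so that the Hessian approximation it represents is $z(A)Mz(A)^T$. Take $k=s=2$ and $M=\operatorname{diag}(\lambda_1,\lambda_2)$.

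For large $t$, Theorem 2.3 gives two limiting bases at one matrix that differ by nearly a right angle. The corresponding approximations are close to

$$Z\operatorname{diag}(\lambda_1,\lambda_2)Z^T\qquad\text{and}\qquad Z\operatorname{diag}(\lambda_2,\lambda_1)Z^T$$

for a single orthonormal basis $Z$. Thus, whatever function $z$ is used, an arbitrarily small change in $A$ can nearly interchange the two curvatures if $M$ is carried over unchanged. This supports the use of methods that do not rely on a fixed function $z$. Examples are the basis independent algorithm of Byrd and Schnabel and the history dependent bases of Gill, Murray, Saunders, Stewart and Wright (1985).

Another possible remedy is to keep several continuous formulas and switch among them. The following theorem shows that no number of formulas depending only on $k$ is enough, even for one null vector.

**Theorem 3.1.** *Let $k\ge2$ and $m\ge1$, let $t$ be sufficiently large in terms of $k$ and $m$, and put $n=t+k$. Let $v_1,\dots,v_m$ be continuous $\mathbb R^n$-valued functions on $\{A\in\mathbb R^{n\times t}:A^TA=I\}$ with $A^Tv_i(A)=0$. Then $v_1,\dots,v_m$ have a common zero.*

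**Proof.** Let $P$ be the $2$-group of diagonal matrices in $SO(k)$. Since $k\ge2$, it fixes no nonzero vector of $\mathbb R^k$. For $Q=[Z\ A]\in SO(n)$, where $Z$ has $k$ columns, put

$$f(Q)=\big(Z^Tv_1(A),\dots,Z^Tv_m(A)\big)\in(\mathbb R^k)^m.$$

This map is equivariant, so by Theorem 2.2 it vanishes at some $Q$ when $t$ is large. At that point $Q^Tv_i(A)=0$, and hence $v_i(A)=0$, for every $i$. ∎

Suppose a program computes a nonzero null vector using continuous operations and sign tests, and has $m$ execution paths. The inputs following a given path form a locally closed set, on which the output is continuous. Extend this output to a neighborhood by the Tietze theorem, project it onto the null space, and restrict to the open set where the result is nonzero. Multiplying by a partition of unity then gives functions $v_1,\dots,v_m$ with no common zero. By Theorem 3.1, the least possible number of paths tends to infinity with $t$ for every fixed $k\ge2$. In the terminology of Smale (1987), the topological complexity of finding a null vector is not bounded in terms of the nullity.

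Theorem 3.1 also has an algebraic consequence. Lam (1976) proved that, over a commutative ring, sufficiently large direct powers of a finitely generated stably free module are free. His bound depends on the size of a presentation. For $k\ge2$, no bound depending only on the rank $k$ is possible.

To see this, let $R$ be the real coordinate ring of $\{A:A^TA=I\}$, and let $L$ be the kernel of $A^T:R^n\to R^t$. Then $L\oplus R^t\cong R^n$, so $L$ is stably free of rank $k$. A generator of a free rank one summand of $L^m$ would consist of $m$ polynomial null vectors with no common zero. For large $t$, therefore, $L^m$ has no nonzero free direct summand.
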